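# A SHARP MOMENT CONDITION FOR GENERALIZED PROGRAMMING WITH ADAPTIVE SAMPLING

Claude

*Autonomous unpublished manuscript*

## FOREWORD

This paper concerns the precision rule of Gaivoronski and Nazareth, which enlarges the sample only when a new column fails to price out. Suppose that grid points are sampled independently, multipliers are bounded, variances are bounded away from zero and the subproblem is solved asymptotically along a subsequence. With $m$ first stage equations, the method converges almost surely if the noise has an envelope with a finite moment of order

$$\max\{2,\ (m+5)/4\}.$$

No smaller order suffices for all the choices of grid points and multipliers that the method permits. Whatever optimal multipliers are used, no order below $(m+8)/6$ suffices for all permitted choices of grid points.

## CONTENTS

1. Introduction
2. The Adaptive Algorithm
3. A Counterexample
4. Extension

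## 1. INTRODUCTION

Gaivoronski and Nazareth [9] showed how Wolfe's generalized programming method (see Dantzig [4]) can be run with sampled costs. They treat the stochastic program with recourse

$$\text{minimize } F(x)=\langle c,x\rangle+Q(x)\quad\text{s.t.}\quad Ax=b,\quad l\le x\le u, \tag{1.1}$$

where $Q(x)=E\,Q(x,w)$, $Q(x,w)$ is the value of a second stage linear program, and $A$ has $m$ rows. We assume that the box is compact and that $F$ is convex and bounded on it. Let $F^*$ be the optimal value. For grid points $x^j$ with estimated costs $F_j$, put $a_j=Ax^j-b$. The method alternates between two problems.

**Master:**

$$\text{minimize }\sum_{j\le k}\lambda_jF_j\quad\text{s.t.}\quad\sum_{j\le k}\lambda_ja_j=0,\quad\sum_{j\le k}\lambda_j=1,\quad\lambda\ge0. \tag{1.2a}$$

Its dual is

$$\text{maximize } v\quad\text{s.t.}\quad v\le F_j-\langle\pi,a_j\rangle,\quad j\le k. \tag{1.2b}$$

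Denote the solutions by $\lambda^k$ and $(\pi^k,v^k)$. The iterate is $\bar x^k=\sum_j\lambda^k_jx^j$, and a point is *active* if its weight is positive.

**Subproblem:** Choose $x^{k+1}$ so as to make the following error small:

$$\Delta_k=F(x^{k+1})-\langle\pi^k,a_{k+1}\rangle-\inf_{l\le x\le u}\,[F(x)-\langle\pi^k,Ax-b\rangle]. \tag{1.3}$$

Theorem 1 of [9] gives convergence when $\liminf\Delta_k=0$ and the estimation errors at the active points and the newest point tend to zero. Theorem 2 of [9] treats an adaptive rule for the sample size $s(k)$. It shows that $s(k)\to\infty$ and infers that these errors do tend to zero. No rate of growth is given and no moment condition is stated.

We determine how far this inference is valid for independent sample means. Put

$$\gamma=\max\{1,\ (m+1)/4\}. \tag{1.4}$$

a) With bounded multipliers, a square integrable noise envelope and variances bounded away from zero, the rule reaches sample size $s$ within $s^{\gamma}\log^2s$ iterations for large $s$. A moment of order $1+\gamma$ then justifies the inference (Theorem 1).

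b) Both exponents are best possible. The method can fail to converge, with probability one, although every moment of order below $1+\gamma$ is finite, the multipliers are bounded and $\Delta_k\to0$ (Theorem 2). In particular, finite variance suffices in general exactly when $m\le3$.

c) For $m\ge4$ that example uses a particular choice among optimal multipliers. For $m\ge5$ a second example works for every choice and has all moments of order below $(m+8)/6$ (Theorem 2a). The order required thus grows linearly in $m$ with any linear programming solver.

The consistency condition (2.16) of [9] can be read in two ways. If it is read point by point, our examples contradict the last assertion of Theorem 2 there. If it is read uniformly over grid points, they show that independent sample means need not satisfy it. The assertion that $s(k)\to\infty$ is unaffected.

For sample sizes fixed in advance, the relation between growth and moments is classical: see Erdős [6] on the Hsu–Robbins theorem, Baum and Katz [3] and, in optimization, Homem-de-Mello [10]. The order 2 above comes from that theory. Randomly drawn columns with exact costs are studied by Akchen and Mišić [1]. In our setting the geometry of the master determines the sample size, and we know of no earlier rate for it.

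Several devices are borrowed. The use of spherical caps and nonunique master solutions follows the standard bad example for Kelley's method (Nesterov [11, Section 3.3.2]). The quadratic smoothing in Lemma 1 is a functional form of Dudley's argument [5]. The cells in Lemma 2 have the shape familiar from cap coverings (Bárány and Larman [2]).

Section 2 states the algorithm and proves the upper bounds. Section 3 gives the matching example, and Section 4 treats arbitrary solvers. Logarithms are to base 2, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the maximum norm.

## 2. THE ADAPTIVE ALGORITHM

Each grid point $x^j$ has its own observations $w^{j,1},w^{j,2},\dots$, all independent copies of $w$. Define

$$F_j(s)=\langle c,x^j\rangle+\frac1s\sum_{t\le s}Q(x^j,w^{j,t}),\qquad e_j(s)=F_j(s)-F(x^j).$$

The *stored cost* $F_j$ is $F_j(s)$ at the number $s$ of observations made so far at $x^j$. The adaptive version of the method of [9] is as follows.

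**Step 1** (Initialize). Choose finitely many grid points, estimate their costs with a common sample size, and solve the master.

**Step 2** (Propose). Choose $x^{k+1}$ and make $s(k)$ observations there.

**Step 3** (Test). If $F_{k+1}-\langle\pi^k,a_{k+1}\rangle<v^k$, the point *prices out* and $s(k+1)=s(k)$. Otherwise put $s(k+1)=s(k)+1$, and bring the new point and the active points up to this size.

**Step 4** (Solve master). Solve (1.2). If some active points have fewer than $s(k+1)$ observations, bring them up to that size and repeat this step.

**Step 5** (Iterate). Increase $k$ by one and go to Step 2.

Choices in Steps 2 and 4 may depend on the past in any measurable way, but not on observations yet to be made. Put

$$\varepsilon_k=\max_{j\le k}\ \sup_{s\ge s(k)}|e_j(s)|.$$

This dominates the error in assumption 2 of Theorem 1 of [9].

**Theorem 1.** *Assume the following.*

1. *The point $b$ is interior to the convex hull of the initial $Ax^j$, and $\sup_k|\pi^k|<\infty$ a.s.*
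2. *$\inf_x\operatorname{Var}Q(x,w)>0$.*
3. *$|Q(x,w)-Q(x)|\le Z(w)$ on the box, where $EZ^2<\infty$.*

*Then a.s. $s(k)\to\infty$ and $k\le s(k)^\gamma\log^2s(k)$ for all large $k$.*

*If moreover $EZ^{1+\gamma}<\infty$, then $\varepsilon_k\to0$ a.s. If in addition $\liminf\Delta_k=0$ a.s., then $F(\bar x^k)\to F^*$ a.s.*

The proof rests on a count of deep cuts. Re-estimation can raise the master value, so the count must allow for upward movement.

**Lemma 1.** *Let $m\ge2$ and $0<\sigma\le1\le R$. Let $\pi_i,a_i\in\mathbb R^m$ and $v_i\in\mathbb R$, $i\le n$, have norms at most $R$, and suppose that*

$$v_j\le v_i-\sigma-\langle a_i,\pi_j-\pi_i\rangle\qquad(i<j). \tag{2.1}$$

*Then $n\le C(1+V)\sigma^{-(m+1)/2}$, where $V=\sum_i(v_{i+1}-v_i)_+$ and $C$ depends only on $m$ and $R$.*

**Proof.** Along the indices with $|a_i|\le\sigma/(4R)$, the value drops by at least $\sigma/2$ each time. There are at most $1+4R/\sigma$ of them.

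Divide the other indices into classes $t/2<|a_i|\le t$, where $t=2^\ell\sigma/(4R)<2R$ and $\ell\ge1$. Fix a class and renumber it. This does not increase $V$. Define

$$\Phi_i(z)=\max_{j\ge i}\Big[\min(v_j,v_i)-\frac t2|z-\pi_j|^2\Big],$$

$$T_i=\{\pi_i+\theta a_i/t+y:\ \tfrac12\le\theta\le1,\ |y|^2\le\sigma/(2t)\}.$$

Take $z\in T_i$ and $j>i$, and write $d=\pi_j-\pi_i$. By (2.1),

$$\min(v_j,v_i)\le\theta v_j+(1-\theta)v_i\le v_i-\theta\sigma-\theta\langle a_i,d\rangle.$$

Therefore

$$\min(v_j,v_i)-\frac t2|z-\pi_j|^2\le v_i-\frac t2|z-\pi_i|^2-\theta\sigma+t\langle y,d\rangle-\frac t2|d|^2\le\Phi_i(z)-\frac\sigma4.$$

It follows that, for every $z$,

$$\Phi_{i+1}(z)\le\Phi_i(z)+(v_{i+1}-v_i)_+-\frac\sigma4\,\mathbf 1_{T_i}(z).$$

All the tubes $T_i$ lie in a ball depending only on $R$, and the $\Phi_i$ are uniformly bounded there. So no point lies in more than $C(1+V)/\sigma$ tubes.

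Each tube has an axis of length at least $1/4$, and hence volume at least a constant times $(\sigma/t)^{(m-1)/2}$. The class thus has at most $C(1+V)\sigma^{-1}(t/\sigma)^{(m-1)/2}$ members. Summing the geometric series in $t$ proves the lemma. ∎

**Proof of Theorem 1.** Fix $M$, and let $T$ be the first $k$ with $|\pi^k|>M$ or $v^k>M$. The stored costs of the initial points are a.s. bounded, and their maximum bounds $v^k$ above. Hence $P(T=\infty)\to1$ as $M\to\infty$, and it suffices to prove the assertions on $\{T=\infty\}$. Constants may depend on $M$ and the problem.

*Counting iterations.* Let $J$ be a single sample size or a block $[S,2S)$. Suppose that $\sigma\in(0,1]$ and $\theta>0$ are such that the errors at every fixed $x$ satisfy

$$P(e(s)\ge2\sigma)\ge\theta\quad(s\in J),\qquad P\big(\max_{s\in J}e(s)\le\sigma\big)\ge\theta. \tag{2.2}$$

For a single size such constants exist. Indeed, assumptions 2 and 3 bound $Ee_+=Ee_-$ below and $Ee^2$ above, uniformly in $x$, so the Paley–Zygmund inequality applies.

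For all large $S$, (2.2) holds with $\sigma=2(EZ^2/S)^{1/2}$ and a fixed $\theta$. The second inequality follows from Kolmogorov's inequality. The first follows from Lindeberg's central limit theorem, which is uniform in $x$ by assumptions 2 and 3.

Let $I=\{k<T:s(k)\in J\}$. For $k\in I$ put

$$d_k=v^k-F(x^{k+1})+\langle\pi^k,a_{k+1}\rangle.$$

This number is determined before $x^{k+1}$ is sampled. If $d_k\le2\sigma$, the point fails to price out with conditional probability at least $\theta$. There are at most $|J|$ failures, so the expected number of these $k$ is at most $|J|/\theta$.

Call $k$ *reliable* if $d_k>2\sigma$ and $\max_{s\in J}e_{k+1}(s)\le\sigma$. The expected number of $k\in I$ with $d_k>2\sigma$ is at most $1/\theta$ times the expected number of reliable ones. If $k$ is reliable and $k<j\in I$, the dual constraint of $x^{k+1}$ gives

$$v^j\le F(x^{k+1})+\sigma-\langle\pi^j,a_{k+1}\rangle\le v^k-\sigma-\langle a_{k+1},\pi^j-\pi^k\rangle.$$

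This is (2.1). Reliable indices also satisfy $v^k\ge-M'$, where $M'=\sup|F|+M\sup|Ax-b|$.

It remains to bound the upward variation of $\tilde v^k=\max(v^k,-M')$ on $I$. When a point prices out, the previously active costs do not change, so $v^{k+1}\le v^k$. At a failure with $s(k)=s$, the old weights remain feasible and

$$v^{k+1}\le\frac{sv^k+Y_k}{s+1},\qquad Y_k=\sum_j\lambda_j^k\big[\langle c,x^j\rangle+Q(x^j,w^{j,s+1})\big].$$

Thus $\tilde v^{k+1}-\tilde v^k\le(M'+|Y_k|)/(s+1)$. The observations in $Y_k$ are new, so the conditional mean of $|Y_k|$ is at most $\sup|F|+EZ$. The expected upward variation is therefore at most $C\sum_{s\in J}1/s\le C$.

Apply Lemma 1 to the reliable indices, appending a zero coordinate if $m=1$. We find that $E|I|<\infty$ for each single size, and that for large $S$

$$E\,\#\{k<T:\ S\le s(k)<2S\}\le CS^\gamma. \tag{2.3}$$

By Markov's inequality and the Borel–Cantelli lemma, the count for $S=2^r$ is eventually at most $2^{r\gamma}r^{3/2}$. This proves the first assertion.

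*Errors.* We truncate as in Fuk and Nagaev [8] and use the maximal form of Bennett's inequality [7]. It states that, for independent centered variables bounded by $L$ with total variance at most $D$, some partial sum exceeds $t$ in modulus with probability at most $2(eD/(tL))^{t/L}$.

Fix $\epsilon>0$ and put $h=\epsilon/(4\gamma+4)$. Among the first $2S$ observations at a point, replace the noise by zero whenever $Z>hS$. For large $S$, centering the truncated variables changes each partial sum by at most $\epsilon S/2$. Taking $L=2hS$, $t=\epsilon S/2$ and $D=2S\,EZ^2$ gives

$$p(S):=\sup_xP\Big(\max_{S\le s<2S}|e(s)|>\epsilon\Big)\le2S\,P(Z>hS)+CS^{-\gamma-1}.$$

If $EZ^{1+\gamma}<\infty$, it follows that

$$\sum_r2^{r\gamma}\sum_{r'\ge r}p(2^{r'})\le C\sum_r2^{r\gamma}p(2^r)<\infty.$$

The observations at $x^{k+1}$ are independent of its selection. By (2.3), a.s. only finitely many $k<T$ have $\sup_{s\ge s(k)}|e_{k+1}(s)|>\epsilon$. Hence

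$$\sup_{s\ge s(k)}|e_{k+1}(s)|\to0\quad\text{a.s.} \tag{2.4}$$

Together with the strong law at each grid point, this gives $\varepsilon_k\to0$.

*Convergence.* This step follows [9]. Choose $k_1<k_2<\cdots$ along which $\Delta_k\to0$ and $\pi^k$ converges. By (1.2b), (2.4) and weak duality,

$$v^{k_{r+1}}\le F(x^{k_r+1})-\langle\pi^{k_r},a_{k_r+1}\rangle+o(1)\le F^*+o(1).$$

For $j\ge k$, the weights $\lambda^k$ give $v^j\le v^k+2\varepsilon_k$. Convexity gives $F^*\le F(\bar x^j)\le v^j+\varepsilon_j$. The result follows. ∎

## 3. A COUNTEREXAMPLE

We now show that neither exponent can be lowered. The idea is to make a long series of proposals while the sample size hardly changes. One of the new samples eventually contains a large negative observation, and the master is misled by it.

**Theorem 2.** *Let $m\ge1$. If $m\ge4$, let the master return an optimal $\pi^k$ of largest Euclidean norm. There are a program (1.1), initial data and a rule for Step 2 with the following properties.*

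1. *Assumptions 1 and 2 of Theorem 1 hold, and $\Delta_k\to0$ a.s.*
2. *The noise has an envelope $Z$ with $EZ^p<\infty$ for every $0<p<1+\gamma$.*
3. *Almost surely, the errors at active points do not tend to zero, and*
$$\limsup_kF(\bar x^k)\ge F^*+\frac1{24m}.$$

*There is also an example with bounded noise and property 1 in which a.s. $k\ge s(k)^\gamma/\log^Cs(k)$ infinitely often, where $C$ depends only on $m$.*

A multiplier of largest norm is a vertex of the optimal dual face, so it is a basic solution.

**Proof.** We work with an exponent $g\in[1,m]$. Here $g=\gamma$, and Section 4 will use another value.

*The program.* Let $x=(a,\eta,\xi)\in[-2,2]^m\times[0,2]\times[0,1]$. The first stage equations are $a=0$, and $c=0$. Let

$$Q(x,w)=\max\{\eta,\|a\|-1\}+U+\xi W. \tag{3.1}$$

This is the minimum of $y_0+Uy_1+Wy_2$ subject to $y_0\ge\eta$, $y_0\ge\pm a^{(i)}-1$ for each coordinate $a^{(i)}$, $y_1=1$ and $y_2=\xi$. Only the second stage costs are random.

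The variable $U$ is uniform on $[-1,1]$, and $W$ is symmetric and independent of $U$. Thus $F(x)=\max\{\eta,\|a\|-1\}$ and $F^*=0$, and assumption 2 holds. By symmetry, for each $s$ there is $\beta_s>0$ such that $e(s)>\beta_s$ and $e(s)<-\beta_s$ each have probability above $1/5$ at every $x$. This is condition (2.18) of [9].

The initial points are $(a,2,0)$ with $a\in\{-2,2\}^m$. Their stored costs never exceed 3. Every grid point will satisfy $\eta>0$ and $\eta\ge\|a\|-1$, so its true cost is $\eta$.

Start with a sufficiently large sample size $S_1$, and put

$$S_{r+1}=2^{S_r},\qquad\delta_r=(\log S_r)^{-m-5},\qquad\sigma_r=S_r^{-1/2}\log^3S_r,$$

$$B=4m+5,\qquad B'=2m(B+1)+1,\qquad H=576m.$$

We shall specify deterministic integers $n_r$ with

$$S_r^g/\log^CS_r\le n_r\le S_r^g. \tag{3.2}$$

Let $|W|=HS_r$ with probability $q_r=r/(n_rS_r)$ for $r\ge1$, and let $W=0$ otherwise. An observation with $|W|=HS_r$ is an *$r$-spike*. By (3.2), $Z=1+|W|$ has all moments of order below $1+g$.

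*The proposals.* Stage $r$ begins when the sample size reaches $S_r$. We omit the index $r$ where possible. A stage has three phases.

(i) Propose the $2m$ *fence* points $(a,B\delta,0)$, where $a$ is plus or minus a coordinate vector.

(ii) Perform a *run*, specified below, of at most $2n$ proposals with $\|a\|\le1$ and $\delta\le\eta\le5\delta$. Exactly $n$ of them are *exposed*: these have $\xi=1$ and $\|a\|\ge1/(4m)$. The others have $\xi=0$. End the run early after any iteration in which the new point is exposed and receives an $r$-spike.

(iii) Until the size reaches $S_{r+1}$, propose $(a,\ \delta+(\|a\|-1)_+,\ 0)$, where $a$ minimizes $(\|a\|-1)_+-\langle\pi^k,a\rangle$ over $[-2,2]^m$. A minimizer can be taken in $\{\pm1\}^m\cup\{\pm2\}^m$, and we do so. In this phase $\Delta_k=\delta$.

During a run, call the stored costs *regular* if

- all points older than the run have stored costs at least $(B-1)\delta$;
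- the fence points of this stage have stored costs at most $(B+1)\delta$;
- the points of the run have errors at most $\sigma$ in modulus.

The run must have the following property.

**(R)** While the costs are regular, the sample size is at most $3S$, and no exposed point of the run is re-estimated after the iteration that proposed it. This remains so in a final iteration whose new point is exposed and has an error below $-\sigma$.

*The run for $m\le3$.* Propose $(0,\delta,0)$, and then $n=S$ copies of $(a,2\delta,1)$ with $a$ a fixed coordinate vector. The size stays at most $2S+2m+1\le3S$. Under regular costs only the first point is active. In the final iteration the last copy is strictly cheaper than the earlier copies, so they stay inactive. Thus (R) holds.

*The run for $m\ge4$.* First propose $(0,\delta,0)$. Thereafter, with $\rho_k=|\pi^k|$, propose

$$a=\pi^k/\rho_k,\qquad\eta=v^k+\min(\rho_k,\delta)-2\sigma,\qquad\xi=1. \tag{3.3}$$

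To define the rule on all sample paths, clip $\eta$ to $[\delta,5\delta]$ and use a coordinate vector if $\rho_k=0$.

Suppose that the costs are regular and that $\rho_k>\delta/2$ so far. Then no clipping occurs. The first point of the run is strictly cheapest and is the only active point. Writing $v$ for its cost, the optimal multipliers form the polytope

$$P=\{\pi:\ \langle\pi,a_j\rangle\le F_j-v\ \text{ for all }j\}.$$

Initially $P$ contains the ball of radius $\delta$. Proposal (3.3) adds a constraint $\langle\pi,a\rangle\le t$ with

$$\min(\rho_k,\delta)-3\sigma\le t\le\rho_k-\sigma.$$

The point therefore prices out, and it does so all the more if its error is below $-\sigma$. The sample size stays fixed, which gives (R).

We check that this continues long enough. Fix $\rho\in(\delta/2,\delta-3\sigma)$. Before $\rho_k$ falls to $\delta/2$, the cuts must cover the sphere of radius $\rho$. Cuts made with $\rho_k\ge\rho+3\sigma$ remove nothing from this sphere, and once $\rho_k<\rho$ it is already covered. Each remaining cut removes a cap of depth at most $3\sigma$, which is a fraction $O((\sigma/\delta)^{(m-1)/2})$ of the sphere.

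Hence at least a constant times $(\delta/\sigma)^{(m-1)/2}$ cuts are made with $\rho_k\in[\rho,\rho+3\sigma)$. The number of disjoint intervals of this kind is of order $\delta/\sigma$. For a small $c_m>0$, the first

$$n=\lfloor c_m(\delta/\sigma)^{(m+1)/2}\rfloor$$

proposals (3.3) therefore all have $\rho_k>\delta/2$. This $n$ satisfies (3.2) with $g=(m+1)/4$.

The rest of the proof uses only (3.2), (R) and the description in (ii).

*Estimates for the samples.* The means $\bar X_s$ of independent copies of a centered variable $X$ form a reversed martingale. Doob's inequality, with Hoeffding's lemma for the last term, gives

$$P\Big(\sup_{s\ge S}|\bar X_s|>\epsilon\Big)\le\min\Big\{\frac{E|X|}\epsilon,\ \frac{EX^2}{S\epsilon^2},\ 2\exp\Big(-\frac{S\epsilon^2}{2\sup|X|^2}\Big)\Big\}. \tag{3.4}$$

In phase (iii), at a fixed sample size, a copy of a point prices out only if it is cheaper than all earlier copies proposed at that size. The first $\ell$ copies all do so with probability at most $1/\ell!$. The expected number of proposals at each size is thus at most $e\,2^{m+1}$. In particular every stage ends a.s.

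We claim that a.s. the following hold in all late stages $r$.

- **(E1)** At every unexposed point, $|e_j(s)|\le\sigma$ for all $s$ from its first sample size onward.
- **(E2)** At every exposed point, the error with the $r$-spikes of $W$ replaced by zero is at most $\sigma$ in modulus for all $s\ge S$.
- **(E3)** At every exposed point, for each integer $\ell\ge1$, the first $4\ell S$ observations contain at most $\ell$ $r$-spikes.
- **(E4)** At every exposed point, $|F_j(s)|\ge B'\delta_{r+1}$ for all $s$, and $F_j(s)>0$ for $s\ge S^2$.
- **(E5)** The run ends with an $r$-spike.

By the Borel–Cantelli lemma, it suffices to give failure bounds that are summable in $r$.

For (E1), (3.4) and the preceding count give the bound

$$C\Big[ne^{-S\sigma^2/2}+\sum_{s\ge S}e^{-s\sigma^2/2}\Big].$$

For (E2), $U$ together with the smaller spikes is bounded by $O(\log S)$. The larger spikes have absolute mean at most $S_{r+1}^{-1/2}$. Applying (3.4) to each part gives $n[2\exp(-\log^4S/C)+2S_{r+1}^{-1/2}/\sigma]$.

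For (E3), the bound is

$$n\sum_{\ell\ge1}\binom{4\ell S}{\ell+1}q_r^{\ell+1}\le n\sum_{\ell\ge1}(4eSq_r)^{\ell+1}=O(r^2/n).$$

For (E4), first take $s\ge S^2$. By the variance bound in (3.4), the $r$-spikes contribute at most $\delta/2$ to all these errors, except with probability $4nH^2q_r/\delta^2=O(r/(S\delta^2))$. With (E2), this gives $F_j(s)\ge\delta/4\ge B'\delta_{r+1}$. For $s<S^2$, the density of $F_j(s)$ is at most $s/2$, as one sees by conditioning on everything but one copy of $U$. These sizes contribute at most $nS^4B'\delta_{r+1}\le B'/S$.

For (E5), the bound is $(1-q_r)^{nS}\le e^{-r}$. The claim is proved.

Only finitely many points are initial or belong to early stages. At each of them the numbers $F_j(s)$ are a.s. nonzero and converge to a positive limit.

*The multipliers are bounded.* By (E1)–(E3), the stored errors of all other points are at most $H+1$. So the stored costs, and hence the $v^k$, are a.s. bounded. The constraints of the initial points give $2\|\pi^k\|\le3-v^k$. Assumption 1 follows.

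*Earlier stages do not interfere.* Let $r$ be large. By (E1), (E4) and the remark on early points, each point from before stage $r$ has stored cost of modulus at least $B'\delta_r$. Its cost is positive at every size $s\ge S_r$.

Active points have the current sample size, so $v^k>0$ at the start of stage $r$ and throughout phase (i). Suppose that an old point had stored cost at most $-B'\delta$ at the end of that phase. Give it weight 1 and cancel its vector $a$ by fence points of total weight at most $2m$. The total cost is negative, and normalizing the weights contradicts $v^k>0$.

All old costs are therefore at least $B'\delta$, and re-estimation keeps them so. By (E1), (E2) and (R), the costs are regular until the spike that ends the run.

*The subproblem errors vanish.* We have just seen that $v^k>0$ whenever a proposal is made in phase (i) or (ii) of a late stage $r$. The fence of stage $r-1$ then gives $\|\pi^k\|\le(B+1)\delta_{r-1}$. Consequently

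$$\Delta_k\le B\delta_r+3m\|\pi^k\|\to0.$$

In phase (iii), $\Delta_k=\delta_r$. This proves property 1.

*The iterates fail to converge.* The sign of the spike that ends a run is a fair coin given the past. By (E5), a.s. infinitely many runs end with a negative spike.

Consider the end of such an iteration. By (R), (E2) and (E3), the new point has stored cost $-h$ with $h\ge H/3-1\ge H/4$, and all other stored costs are positive. Let $a$ be its vector, $\mu=\|a\|\in[1/(4m),1]$, and $\lambda$ its weight in the master.

The vector $-2a/\mu$ lies in the convex hull of the initial vectors. Putting weight $2/(2+\mu)$ on the new point and the rest on initial points is thus feasible. Hence

$$-h\lambda\le v^k\le-\frac{2h}{2+\mu}+3,\qquad\text{so}\qquad\lambda\ge\frac2{2+\mu}-\frac3h>0.$$

Now $F(\bar x^k)=\sum_j\lambda^k_j\eta_j$ and $\|a_j\|\le1+\eta_j$. The equation $\sum_j\lambda_j^ka_j=0$ therefore gives $\lambda\mu\le1-\lambda+F(\bar x^k)$. We obtain

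$$F(\bar x^k)\ge\frac\mu{2+\mu}-\frac6h\ge\frac1{12m}-\frac{24}H=\frac1{24m}.$$

The new point is active and its error is below $-H/4$. This proves property 3.

Finally, keep the same rule and take $W=0$. The noise is bounded, and (E1)–(E4) and property 1 hold as before. Every late run is completed, and at its end $k\ge n_r$ while $S_r\le s(k)\le3S_r$. This proves the last assertion. ∎

## 4. EXTENSION

The run (3.3) uses the freedom to choose among optimal multipliers. That freedom can be given up at the cost of a smaller exponent.

**Theorem 2a.** *Let $m\ge5$. All conclusions of Theorem 2 hold with $(m+2)/6$ in place of $\gamma$, whichever optimal solutions the master returns. The program and the rule for Step 2 do not depend on the solver. In particular, no moment of order below $(m+8)/6$ guarantees convergence.*

We steer the multipliers by nearly horizontal cuts. Each of these directs the master to a small cell, in which a construction of lower dimension is carried out.

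**Lemma 2.** *Let $m\ge1$ and $R\ge1$, and let $\sigma>0$ be sufficiently small in terms of $m$. There are affine functions $f_1,\dots,f_n$ on $\mathbb R^m$ with the following properties.*

1. *$n\asymp\sigma^{-(m+2)/3}$, with constants depending only on $m$.*
2. *All coefficients have modulus at most 2, and $f_i(0)\ge-1/2$. If $m\ge2$, at least half of the $f_i$ satisfy $\|\nabla f_i\|\ge1/2$.*
3. *Let $K$ be any set with $[-1,1]^{m+1}\subset K\subset[-R,R]^{m+1}$, let $k\le n$, and let $|e_i|\le\sigma$. Every maximizer of $v$ over*
$$\{(\pi,v)\in K:\ v\le f_i(\pi)+e_i\ \text{ for }i<k\}$$
*satisfies $v>f_k(\pi)+\sigma$.*

**Proof.** For $m=1$, take the constants $f_k=-3k\sigma$, $k\le1/(6\sigma)$. The point $(0,f_k+2\sigma)$ is feasible at step $k$, which proves property 3.

Let $m\ge2$. Write $\pi=(z,y)$ with $z\in\mathbb R^{m-1}$, put $\tau=\sigma^{1/(m+1)}$, and let $G$ be a large constant depending on $m$.

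*Cells.* A cell is a pair $(\zeta,h)$ with

$$\zeta\in G\tau\,\mathbb Z^{m-1},\quad|\zeta|\le\tfrac14,\qquad h\in G\tau^2\,\mathbb Z\cap[0,\tfrac14].$$

Number the cells $t=1,\dots,N$ in order of nonincreasing $h$. Then $N\asymp1/\sigma$. For large $G$ and small $\sigma$ we also have $(6N+4)\sigma\le1/4$. Cell $t$ has the affine coordinates

$$z_t=\frac{z-\zeta_t}\tau,\qquad y_t=\frac{y+2\langle\zeta_t,z\rangle-|\zeta_t|^2-h_t}{\tau^2},$$

which satisfy

$$y+|z|^2=h_t+\tau^2(y_t+|z_t|^2). \tag{4.1}$$

Let $D_t=\{\pi:(z_t,y_t)\in[-1,1]^m\}$. For small $\sigma$ this set lies in $[-1,1]^m$.

Choose $R'\ge1$ to bound all cell coordinates on $[-R,R]^m$. Let $g_1,\dots,g_{n'}$ be the functions given by induction for $m-1$, $R'$ and

$$\sigma'=4\sigma/\tau^2=4\sigma^{(m-1)/(m+1)}.$$

We claim that

$$y_t\le g_i(z_t)\quad\text{on }D_{t'}\qquad\text{for all }i\text{ and all }t'>t. \tag{4.2}$$

By (4.1), on $D_{t'}$ we have $y_t\le m-|z_t|^2-(h_t-h_{t'})/\tau^2$. Either $h_t-h_{t'}\ge G\tau^2$, or $h_t=h_{t'}$ and $|z_t|\ge G-1$. Since $g_i(z_t)\ge-2-2\sqrt m\,|z_t|$, (4.2) follows in both cases when $G$ is large.

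*The functions.* Choose $\epsilon>0$ so that $|\epsilon y_t|\le\sigma$ on $[-R,R]^m$ for all $t$. For $t=1,\dots,N$ in turn, list the *ceiling*

$$\varphi_t=-6t\sigma+\epsilon y_t,$$

followed by

$$\varphi_t+\tau^2\big(g_i(z_t)-y_t\big),\qquad i=1,\dots,n'. \tag{4.3}$$

The list has length $N(1+n')\asymp\sigma^{-1-(m-1)/3}$, which is property 1.

The coefficients of $\tau^2y_t$ have modulus at most 1, its coefficient of $y$ equals 1, and its value at 0 is nonpositive. The coefficients of $\tau^2g_i(z_t)$ are $O(\tau)$, and those of $\epsilon y_t$ have modulus at most $\sigma$. Property 2 follows.

*Property 3.* By (4.2), every constraint from a cell before $t$ has right side at least $-6t\sigma+4\sigma$ on $D_t$. Therefore all points with

$$\pi\in D_t,\qquad-1\le v\le-6t\sigma+4\sigma \tag{4.4}$$

lie in $K$ and satisfy the constraints of the earlier cells.

If $f_k=\varphi_t$, a maximizer thus has $v\ge-6t\sigma+4\sigma>\varphi_t(\pi)+\sigma$, as required.

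Now let $f_k$ be the $i$-th function (4.3) of cell $t$. Let $(\pi^*,v^*)$ be a maximizer, and put $\theta=v^*-\varphi_t(\pi^*)$. The ceiling constraint gives $\theta\le\sigma$. The point with $(z_t,y_t)=(0,-1)$ and $v=\varphi_t(\pi)-\sigma$ is feasible, by (4.4) and $g_j(0)\ge-1/2$. This gives $\theta\ge-3\sigma$.

Restrict the problem to the hyperplane $v=\varphi_t(\pi)+\theta$. On it, maximizing $v$ is the same as maximizing $y_t$. Let $K'$ consist of the coordinates $(z_t,y_t)$ of those points of the hyperplane that lie in $K$ and satisfy the constraints up to and including the ceiling $\varphi_t$.

The ceiling constraint holds on the whole hyperplane, because it holds at $(\pi^*,v^*)$. By (4.4), $[-1,1]^m\subset K'\subset[-R',R']^m$. The remaining constraints read

$$y_t\le g_j(z_t)+(e-\theta)/\tau^2,\qquad j<i,$$

where $e$ is the error of the constraint in question. Since $|e-\theta|/\tau^2\le\sigma'$, the induction hypothesis gives $y_t>g_i(z_t)+\sigma'$ at $\pi^*$. Hence

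$$v^*-f_k(\pi^*)=\theta+\tau^2\big(y_t-g_i(z_t)\big)>-3\sigma+4\sigma=\sigma.\qquad∎$$

**Proof of Theorem 2a.** Only a new run is needed. Apply Lemma 2 with $R=B+1$ and with $\sigma_r/\delta_r$ in place of $\sigma$. For each function $f_i(\hat\pi)=\beta_i-\langle\hat\pi,\alpha_i\rangle$ in turn, propose

$$a=\alpha_i/2,\qquad\eta=\delta(3+\beta_i).$$

Expose the point exactly when $\|a\|\ge1/4$. The requirements of phase (ii) hold, and the number of exposed points satisfies (3.2) with $g=(m+2)/6$.

Use the coordinates $\pi=2\delta\hat\pi$ and $v=\delta(3+\hat v)$. The dual constraint of the $i$-th point becomes $\hat v\le f_i(\hat\pi)+e_i/\delta$, where $e_i$ is its estimation error.

Let $K$ be defined by $v\ge0$ and the current constraints of the points older than the run. Under regular costs, $K$ contains $[-1,1]^{m+1}$, because $B-1=4m+4$. The fence confines $K$ to $[-R,R]^{m+1}$. All costs are positive, so every optimal dual solution lies in $K$.

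By property 3, each proposal prices out, whichever optimal solution was returned. An error below $-\sigma$ does not alter this. The sample size is thus constant during the run, and (R) holds. The proof of Theorem 2 now applies unchanged. ∎

We close with three comments on the use of the rule.

a) **A safeguard.** Let $p\ge2$, and raise the sample size whenever this is needed to keep $s(k)\ge k^{1/(p-1)}$. Then (2.3) holds with $p-1$ in place of $\gamma$. The rest of the proof of Theorem 1 gives its convergence conclusions under $EZ^p<\infty$, for every $m$. The dependence on $m$ is thus caused by leaving the sample size entirely to the pricing test.

b) **The choice of solver.** For $m\ge5$, the critical order for any particular solver lies between $(m+8)/6$ and $(m+5)/4$. The upper value is attained by Theorem 2. We have not determined the value for the best solver.

c) **The choice of grid points.** Our examples use proposals tailored to the problem, with $\Delta_k\to0$ along the whole sequence. Theorem 1 also covers exact solution of the subproblem, and the random search and quasigradient procedures of [9]. The lower bounds are not claimed for those particular procedures, nor for observations shared among grid points.
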